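# One Sketch for All Ratios: Node-Private Graph Statistics of Fixed Order with Near-Optimal Error in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Under node-differential privacy (node-DP), subgraph counts can be released in polynomial time with error close to optimal on every graph. The known techniques rely on monotonicity. They do not give this guarantee for degree variance, the global clustering coefficient, assortativity or modularity, in which large counts are subtracted or divided. Generic mechanisms do cover such statistics, but they take quasi-polynomial time and answer one query per run.

We give a polynomial-time framework for these statistics. Fix constants $r$ and $d$, and take $d$ integer-valued sums over sets of at most $r$ nodes, with arbitrary signs and a public magnitude bound $W$. Our mechanism satisfies pure node-DP and publishes one $d\times d$ matrix. The matrix simultaneously answers all ratios of integer linear combinations of these sums, provided that the coefficient vectors have $\ell_1$ norm at most $W$ and the numerator vanishes whenever the denominator does. For constant $\varepsilon$, the error of each ratio is at most $\operatorname{polylog}W$ times the largest change caused by deleting $\operatorname{polylog}W$ nodes. In particular, on graphs of publicly bounded size, every fixed rational function of subgraph counts has a polynomial-time mechanism that is down-neighborhood optimal, with polylogarithmic radius and optimality ratio.

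For a single signed sum, deleting $r$ nodes is enough as a benchmark, and the factor drops to $O((\log\log W/\varepsilon)^r)$ when the benchmark is nonzero. For weighted hypergraphs of rank $r$, both the radius and the factor are tight.

## 1 Introduction

Node-DP hides an individual together with all of that individual's relationships. One inserted node can change a graph statistic drastically, so worst-case error bounds say little. The accepted instance-specific benchmark is the *downward difference*

$$\Delta_\rho Q(G)=\max_{|T|\le\rho}|Q(G)-Q(G-T)|,$$

where $G-T$ is $G$ with the nodes of $T$ deleted. For $\varepsilon<\ln 2$, even a mechanism tailored to $G$ has error at least $\Delta_\rho Q(G)/(2\rho)$ on one of the graphs $G-T$ [7]. For a subgraph count, this benchmark can be met in polynomial time up to a $\log\log$ factor [5].

Hu, Ding and Dong [1] sought a framework that goes beyond counting. Their N2E framework selects a degree threshold with a node-deletion linear program (LP), clips the graph, and calls an edge-DP mechanism. It divides the privacy budget by roughly the maximum degree. This loss is appropriate for edge counting, but it can be far too large for other statistics.

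Consider the degree variance of a $D$-regular graph on $N$ nodes. Deleting $\rho\le N/2$ nodes changes it by at most $2\rho^2D/N$. Deleting one node changes $\sum_v\deg(v)^2$ by at least $D^2$. Independent noise on the underlying counts, even at the optimal scale for each count, therefore produces error of order $D^2/N$. This is almost a factor $D$ above the benchmark. Closing such gaps raises two challenges.

**Challenge 1. Clipping in the presence of cancellation.** In a count, deleting a node can only reduce the contributions of other nodes. In a signed sum, a node may contribute little because large terms cancel, and deleting another node can undo the cancellation. The usual deletion LPs then lose their sensitivity bound. Clipping edges is unsafe for the same reason. A star with $D$ edges of weight $+1$ and $D$ edges of weight $-1$ has downward difference at most $\rho$, but keeping only its first $\tau\le D$ edges can introduce bias $\tau$.

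**Challenge 2. Finding the shape of the cancellation.** A ratio $p/q$ with value $y$ is stable when $p-yq$ stays small relative to $q$. Both $y$ and the scale of $q$ are private. Moreover, $q$ may change by orders of magnitude under deletions that barely move the ratio. One clipping threshold cannot describe this behavior, least of all for many ratios at once.

**Problem Statement.** *Can non-monotone statistics built from subgraph counts be released in polynomial time, with error near their own downward difference on every graph?*

### 1.1 Our Results

We show that they can. A query has *order* $r$ if it is a sum of terms, of any sign, each depending on the subgraph induced by at most $r$ nodes. Throughout, $r$ and $d$ are constants, $0<\varepsilon\le1$ and $0<\beta\le1/3$.

**All ratios from one release (Theorems 4.6 and 4.7).** Let $P=(P_1,\dots,P_d)$ be integer-valued queries of order $r$, and let $W\ge 1/(\varepsilon\beta)$ be public. We give an $\varepsilon$-node-DP mechanism that outputs a matrix, which we call the sketch. Suppose that $\|P\|_\infty\le W$ on all induced subgraphs of $G$. Then the mechanism runs in time $N^{O(r)}\operatorname{polylog}W$. With probability $1-\beta$, the sketch answers every ratio query $Q=(a\cdot P)/(b\cdot P)$ of Definition 3.2 with error

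$$O(\rho^{3r})\cdot\Delta_\rho Q(G),\qquad \rho=O\!\left(\frac{\log^2W}{\varepsilon}\log\frac{\log W}{\beta}\right).$$

There is no additive term, and there is no assumption on degrees or on the stability of the denominator. The queries may be chosen after the sketch is published.

**Tight bounds for one signed sum (Theorems 4.8 and 4.9).** For one integer-valued query $f$ of order $r$, put $\Delta=\max\{1,\Delta_rf(G)\}$. Without any public bound, we obtain error $O\big((\varepsilon^{-1}\log(\log(2\Delta)/\beta))^r\Delta\big)$ in expected polynomial time. For sums over weighted hypergraphs of rank $r$ and constant $\beta$, the factor is optimal, and radius $r-1$ is impossible. For ratios, radius $\Omega(\log W/\varepsilon)$ is necessary.

**Random graphs (Corollary 5.2).** Under any fixed graphon, the sketch estimates every fixed integer combination of $r$-node subgraph densities within $\tilde O(N^{-1/2})$ times its standard deviation, whatever its order of degeneracy.

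| Queries | Source | Error | Time |
|---|---|---|---|
| One nonnegative sum of order $r$ | [5] | $O(\log\log W)\,\Delta_1$ | $N^{O(r)}$ |
| Any one query with $\operatorname{poly}(W)$ values | [8] | $\Delta_\rho$, with $\rho=O(\log W)$ | $N^{O(\log W)}$ |
| One signed sum of order $r$ | Theorem 4.8 | $O((\log\log W)^r)\max\{1,\Delta_r\}$ | $N^{O(r)}$ expected |
| All ratio queries over $P$ at once | Theorem 4.7 | $\operatorname{polylog}(W)\,\Delta_\rho$, with $\rho=O(\log^2W\log\log W)$ | $N^{O(r)}$ |

*Table 1. Guarantees under pure node-DP for constant $\varepsilon,\beta,r,d$. Sums are integer-valued and bounded by $W$. Running times omit $\operatorname{polylog}W$ factors.*

The main technical step is a rounding lemma (Lemma 4.4). It associates with each solution of a deletion LP one weighted family of actual subgraphs. The family reproduces the magnitude of *every* order-$r$ query, up to a factor polynomial in the number of deletions. The estimate is two-sided and purely multiplicative, which is what lets us handle ratios.

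## 2 Related Work

The first node-DP mechanisms used Lipschitz extensions and degree projections [2, 3, 4]. R2T and OPT² [5] attain near-optimal instance-specific error for nonnegative sums over joins, and [6] treats vectors of such sums with $\ell_2$ error. General reductions based on degree clipping appear in [10, 1, 11]. Bobocea and Smith [12] handle signed edge weights by projecting the positive and negative parts separately. All these guarantees scale with degrees or with unsigned contributions, so they do not benefit from cancellation.

The shifted inverse mechanism [7] achieves the downward difference for any monotone query with finite range. Brown et al. [25] study polynomial-time estimation, again for monotone statistics. The closest result to ours is Sens-o-Matic, by Linder, Raskhodnikova, Smith and Steinke [8], which removes monotonicity. For a range of size $k$, it has error $\Delta_\rho$ with $\rho=O(\varepsilon^{-1}\log(k/\beta))$ and uses $N^{O(\rho)}$ evaluations. They also show that this cost is essentially necessary for black-box queries. We use algebraic structure to obtain polynomial time and simultaneous answers, at the price of a polylogarithmic factor.

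Efficient mechanisms exploit cancellation in particular models. Sealfon and Ullman [13] estimate the density of graphs with concentrated degrees. Chaudhuri et al. [14] extend their method to U-statistics, with privacy error $\tilde O(N^{-3/2})$ for bounded degenerate kernels.

We borrow several ideas:

- The tolerance that grows with the number of deletions comes from [13, 14].
- Scoring an output by the smallest budget at which a convex relaxation is feasible follows Hopkins et al. [15], building on inverse sensitivity [17]. See [16] for such relaxations under node-DP. Our relaxation is that of Sherali and Adams [18].
- The comparison of two solutions in Theorem 4.8 is a fractional version of intersecting stable subsets [9].
- Our search combines determinant doubling, as used for barycentric spanners [19], with iterative private preconditioning [20].

## 3 Preliminaries

### 3.1 Notation

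A graph $G$ has node set $V$ of size $N$. Nodes and edges may carry attributes, and hyperedges are allowed. We write $G[A]$ for the subgraph induced by $A$, and $G-T=G[V\setminus T]$. Constants in $O(\cdot)$ may depend on $r$ and $d$.

**Definition 3.1 (Order).** A query $f$ has order $r\ge1$ if, for some real-valued function $w$,

$$f(G)=\sum_{A\subseteq V,\ |A|\le r}w(G[A]).$$

We assume that $w$ is efficiently computable, and abbreviate $w(G[A])$ to $w_A$. The count of a $k$-node pattern has order $k$. Linear combinations preserve order, and orders add under multiplication.

A *workload* is a vector $P$ of $d$ integer-valued queries of order $r$. Given a public integer $W\ge1/(\varepsilon\beta)$, call $G$ *admissible* if $\|P(G-T)\|_\infty\le W$ for all $T\subseteq V$. Privacy will never depend on admissibility.

**Definition 3.2 (Ratio Query).** A ratio query over $P$ is $Q=(a\cdot P)/(b\cdot P)$, where $a,b\in\mathbb Z^d$ satisfy $\|a\|_1,\|b\|_1\le W$ and the numerator vanishes whenever the denominator does. We set $0/0=0$.

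The vanishing condition can always be arranged by writing $p/q$ as $pq/q^2$, over a workload of twice the order and with a correspondingly larger $W$.

### 3.2 Differential Privacy and Common Mechanisms

Two graphs are neighbors if one is obtained from the other by deleting a node. A mechanism $\mathcal M$ is $\varepsilon$-node-DP if $\Pr[\mathcal M(G)\in E]\le e^\varepsilon\Pr[\mathcal M(G')\in E]$ for all neighbors $G,G'$ and all events $E$. We use adaptive composition, post-processing and group privacy [21]. As usual, we assume exact sampling from the distributions below.

**Lemma 3.3 (Exponential Mechanism [22, 21]).** Suppose that $\ell(G,y)$ has sensitivity at most 1 for each $y$. Sampling $y$ with probability, or integrable density, proportional to $e^{-\varepsilon\ell(G,y)/2}$ is $\varepsilon$-DP. With $k$ candidates, the sampled loss exceeds the minimum by at most $(2/\varepsilon)\ln(k/\beta)$ with probability at least $1-\beta$.

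**Lemma 3.4 (Sparse Vector Technique [21]).** Let $q_1,q_2,\dots$ have sensitivity at most 1, and let $\theta$ be public. Draw independent $\xi\sim\mathrm{Lap}(2/\varepsilon)$ and $\nu_i\sim\mathrm{Lap}(4/\varepsilon)$. Reporting the first $i$ with $q_i(G)+\nu_i\le\theta+\xi$ is $\varepsilon$-DP.

### 3.3 Optimality of Node-DP Mechanisms

Let $\mathcal L(G,\rho)$ be the infimum of the errors that an $\varepsilon$-node-DP mechanism for $Q$ can guarantee, with probability $2/3$, on each $G-T$ with $|T|\le\rho$. A mechanism is *$(\rho,c)$-down-neighborhood optimal* if, on each input $G$, its error is at most $c\,\mathcal L(G,\rho)$ with probability $2/3$.

**Lemma 3.5 ([7]).** If $\varepsilon<\ln2$, then $\mathcal L(G,\rho)\ge\Delta_\rho Q(G)/(2\rho)$ for every query $Q$.

*Proof.* Delete a maximizing set one node at a time. Two consecutive graphs have values at least $\Delta_\rho Q(G)/\rho$ apart. An error below half this gap would give them disjoint success intervals, which forces $2/3\le e^\varepsilon/3$. ∎

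Thus error $c\,\Delta_\rho Q(G)$ implies $(\rho,2c\rho)$-down-neighborhood optimality.

## 4 Methodology

### 4.1 Strawman and Roadmap

A natural plan is to delete a few nodes so that the query becomes stable, and to use the least number of deletions as a private score. Computing this score by enumeration takes $N^{\Theta(\rho)}$ time. Approximating it by a constant factor is not enough, since the approximation need not have low sensitivity.

Section 4.2 instead defines an LP score whose sensitivity is at most 1 even with cancellation. Section 4.3 relates LP solutions to actual subgraphs. Section 4.4 uses the score to find a basis in which no further cancellation can be exposed, and Section 4.5 reads all ratios from this basis. Sections 4.6 and 4.7 give the bounds for a single sum and the lower bounds.

### 4.2 A Low-Sensitivity Score for Signed Contributions

Give each node a variable $x_v$, equal to 1 if the node is kept, and let $t_v=1-x_v$. We call $x_v$ and $t_v$ *literals*. Polynomials are reduced by $x_v^2=x_v$. Write $x^A=\prod_{v\in A}x_v$ and $t^B=\prod_{v\in B}t_v$.

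For a query $f$ of order $r$, the *contribution* of a set $S\subseteq V$ is the polynomial

$$C_Sf=\sum_{A\supseteq S,\ |A|\le r}w_Ax^A.$$

It is zero if $|S|>r$. For edge counting, $C_{\{v\}}f$ is the degree of $v$. Let $C_Sf(T)$ be its value when exactly the nodes of $T$ are deleted, so that $C_\emptyset f(T)=f(G-T)$. Let $Z_T$ be the operator that substitutes $x_v=0$ for all $v\in T$.

**Lemma 4.1.** For $u\notin S$ and $T\cap S=\emptyset$,

$$Z_{\{u\}}C_Sf=C_Sf-C_{S\cup\{u\}}f,\qquad Z_TC_Sf=\sum_{B\subseteq T}(-1)^{|B|}C_{S\cup B}f. \tag{1}$$

For all $S$ and $T$,

$$Z_TC_Sf=\sum_{B\subseteq V\setminus(S\cup T)}(-1)^{|B|}\,C_{S\cup B}f(T)\,x^St^B, \tag{2}$$

$$C_Sf(T)=\sum_{B\subseteq S}(-1)^{|B|}f(G-(T\cup B)). \tag{3}$$

*Proof.* The operator $I-Z_{\{u\}}$ keeps exactly the monomials containing $x_u$. This gives the first identity in (1), and iterating gives the second. It also gives $C_Sf=\prod_{v\in S}(I-Z_{\{v\}})\,C_\emptyset f$, which yields (3). For (2), both sides vanish if $S$ meets $T$. Otherwise, expand each surviving monomial as $x^A=x^S\prod_{v\in A\setminus S}(1-t_v)$. ∎

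**Definition 4.2 (Fractional Clipping).** A fractional clipping with integer budget $s\ge0$ is a linear functional $\mu$ on polynomials of degree at most $2r$ such that:

1. $\mu[1]=1$, and $\mu[J]\ge0$ for every product $J$ of at most $2r$ literals;
2. $\sum_v\mu[Jt_v]\le s\,\mu[J]$ for every product $J$ of at most $2r-1$ literals.

Evaluation at an actual deletion of at most $s$ nodes is an example. Whenever the products involved have at most $2r$ literals, we have

$$0\le\mu[JJ']\le\mu[J],\qquad \sum_{|B|=i}\mu[Jt^B]\le\frac{s^i}{i!}\mu[J],\qquad \mu[Jx^S]\ge\mu[J]-\sum_{v\in S}\mu[Jt_v]. \tag{4}$$

The first inequality follows from $x_v+t_v=1$. The second follows by applying condition 2 a total of $i$ times. The third follows by telescoping and using the first.

Let $F=(f_1,\dots,f_k)$ be real-valued queries of order $r$, and let $q\in\{0,r\}$. Define the *score* $\sigma_q(G,F)$ as the least $s$ for which some fractional clipping with budget $s$ satisfies

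$$\big|\mu[x^AC_Sf_i]\big|\le(s+1)^{r-|S|}\qquad\text{for all }i,\ |A|\le q,\ |S|\le r. \tag{5}$$

**Lemma 4.3.** The score is finite, can be computed by binary search over LPs of size $kN^{O(r)}$, and has sensitivity at most 1.

*Proof.* For fixed $s$, all constraints are linear in the numbers $\mu[x^A]$, and they weaken as $s$ grows. Deleting every node is feasible once $s\ge N$ and $s\ge\max_i|f_i(G-V)|$. This proves the first two claims.

Let $G=G'-\{u\}$, and write $C'_S$ for contributions in $G'$.

*From $G$ to $G'$.* Given a solution $\mu$ with budget $s$, set $\mu'[p]=\mu[Z_{\{u\}}p]$. The operator $Z_{\{u\}}$ maps a product of literals to zero or to a product of literals, and it maps $t_u$ to 1. Hence $\mu'$ has budget $s+1$. The value $\mu'[x^AC'_Sf_i]$ is zero if $u\in A\cup S$, and equals $\mu[x^AC_Sf_i]$ otherwise. So (5) holds.

*From $G'$ to $G$.* Restrict a solution $\mu'$ with budget $s$ to polynomials without $x_u$. The restriction still has budget $s$. By (1), $C_Sf_i=C'_Sf_i-C'_{S\cup\{u\}}f_i$. If $|S|=r$, the second term is zero. If $|S|=j<r$, then

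$$|\mu'[x^AC_Sf_i]|\le(s+1)^{r-j}+(s+1)^{r-j-1}\le(s+2)^{r-j}.$$

So the restriction is feasible for $s+1$. ∎

### 4.3 Rounding All Queries at Once

A fractional clipping $\mu$ with budget $s$ defines a seminorm on queries of order $r$:

$$\|f\|_\mu=\max_{|A|,|S|\le r}\big|\mu[x^AC_Sf]\big|.$$

We want to express it through actual subgraphs. Rounding to a single deletion set could erase a denominator that $\mu$ partly retains. We therefore round separately for each small set $A$ of nodes that $\mu$ might keep.

For $|A|\le r$, let $p_A=\mu[x^A]$. If $p_A>0$, define

$$K_A=\{v:\mu[x^At_v]>p_A/(2r)\}.$$

The budget constraint gives $|K_A|\le2rs$. Also $K_A\cap A=\emptyset$, because $x_vt_v=0$. Put

$$\rho=2r(r+1)s+r,\qquad\kappa=2(4\rho+4)^r. \tag{6}$$

Let $\mathcal F$ consist of all pairs $(A,T)$ with $|A|\le r$, $p_A>0$, $K_A\subseteq T\subseteq V$ and $|T|\le\rho$. Define

$$\|f\|_{\mathcal F}=\max_{(A,T)\in\mathcal F}p_A\,|f(G-T)|.$$

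The family $\mathcal F$ does not depend on $f$. It contains $(\emptyset,K_\emptyset)$, whose weight is $p_\emptyset=1$.

**Lemma 4.4 (Rounding).** Every query $f$ of order $r$ satisfies $\|f\|_{\mathcal F}\le\kappa\|f\|_\mu$ and $\|f\|_\mu\le\kappa\|f\|_{\mathcal F}$.

*Proof.* **First inequality.** Fix $(A,T)\in\mathcal F$ and set $m_j=p_A\max_{|S|=j}|C_Sf(T)|$, where an empty maximum is zero. Only sets $S$ disjoint from $T$ matter. Take such a set, of size $j\le r$. It avoids $K_A$, so (4) gives $\mu[x^Ax^S]\ge p_A/2$.

We evaluate $\mu[x^AZ_TC_Sf]$ in two ways. Expansion (1) has at most $(\rho+1)^{r-j}$ nonzero terms, so

$$|\mu[x^AZ_TC_Sf]|\le(\rho+1)^{r-j}\|f\|_\mu.$$

In expansion (2), the term $B=\emptyset$ equals $C_Sf(T)\,\mu[x^Ax^S]$. By (4), the terms with $|B|=i\ge1$ have total magnitude at most $s^im_{j+i}$. Therefore

$$\frac{m_j}{2}\le(\rho+1)^{r-j}\|f\|_\mu+\sum_{i=1}^{r-j}s^im_{j+i}.$$

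Let $L=4(\rho+1)\ge4s$. We show that $m_j\le2L^{r-j}\|f\|_\mu$ by downward induction on $j$. The case $j=r$ is immediate. For $j<r$, the right side above is at most

$$L^{r-j}\|f\|_\mu\Big(\frac14+2\sum_{i\ge1}4^{-i}\Big)\le L^{r-j}\|f\|_\mu.$$

Since $m_0=p_A|f(G-T)|$, the first inequality follows.

**Second inequality.** Fix $J=x^{A_0}$ with $|A_0|\le r$, and put $h=2rs$. We prove by downward induction on $j=|S|\le r$ that

$$|\mu[J\,Z_UC_Sf]|\le2^r(h+s+1)^{r-j}\|f\|_{\mathcal F}\qquad\text{whenever }|U|\le jh. \tag{7}$$

Every monomial of $Z_UC_Sf$ contains $x^S$. So if $p_S=0$, the left side is zero by (4).

Otherwise, write $K_S=\{u_1,\dots,u_k\}$ with $k\le h$. Let $U_i=U\cup\{u_1,\dots,u_i\}$ and $T=U_k$. Then $|T|\le(r+1)h=\rho-r$. Telescoping (1) gives

$$Z_UC_Sf=Z_TC_Sf+\sum_{i=1}^kZ_{U_{i-1}}C_{S\cup\{u_i\}}f. \tag{8}$$

We have $(S,T\cup B)\in\mathcal F$ whenever $|B|\le r$. Hence (3) gives $p_S|C_{S'}f(T)|\le2^r\|f\|_{\mathcal F}$ for all $|S'|\le r$. Expand the first term of (8) by (2), and use $\sum_{|B|=i}\mu[Jx^St^B]\le s^ip_S$ for $i\le r-j$. This yields

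$$|\mu[J\,Z_TC_Sf]|\le2^r(s+1)^{r-j}\|f\|_{\mathcal F}.$$

If $j=r$, the other terms of (8) vanish. If $j<r$, the induction hypothesis applies to each of them, because $|U_{i-1}|\le(j+1)h$. Then (7) follows from

$$(s+1)^{r-j}+h(h+s+1)^{r-j-1}\le(h+s+1)^{r-j}.$$

Finally, take $U=\emptyset$ in (7) and note that $2^r(h+s+1)^r\le\kappa$. ∎

### 4.4 Node-DP Sketch Construction

The sketch is an invertible matrix $\Lambda$ with rows $\lambda_1,\dots,\lambda_d$. Its score is $\sigma(\Lambda)=\sigma_r(G,\Lambda P)$. A low score certifies that all the queries $\lambda_k\cdot P$ are small after a few fractional deletions. The matrix defines a public norm on $\mathbb R^d$:

$$\|a\|_\Lambda=\|c\|_1,\qquad\text{where }a=\sum_kc_k\lambda_k.$$

To form a *child* of $\Lambda$, choose an index $i$ and a vector $g\in[-1,1]^d$ such that $g_i=1$ and all entries are multiples of $1/(2d)$. Then replace $\lambda_i$ by $2\sum_kg_k\lambda_k$. This doubles the determinant. A child is *allowed* if all its rows have $\ell_1$ norm at most a public cap $X$.

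Given $X$, set

$$n=\lceil d\log_2(2^rWX)\rceil+1,\qquad\gamma=\Big\lceil\frac{2n}{\varepsilon}\ln\frac{n(4d+1)^d}{\beta}\Big\rceil,\qquad s^*=3\gamma n,$$

and define $\rho$ and $\kappa$ by (6) with $s=s^*$. Choose $X$ as the least power of two with

$$X>32\,d\,\kappa^2W^7. \tag{9}$$

The quantity $\kappa$ grows only polylogarithmically in $X$, and $W\ge1/(\varepsilon\beta)$. Hence $X=W^{O(1)}$, $n=O(\log W)$, and $\rho=O(\varepsilon^{-1}\log^2W\,\log(\log W/\beta))$.

> **Algorithm 1: Sketch Construction**
>
> 1. Set $\Lambda\leftarrow I/(2^rW)$.
> 2. Give each allowed child $\Lambda'$ the loss $\sigma(\Lambda')$. Give one more candidate, STOP, the loss $\sigma(\Lambda)+2\gamma$.
> 3. Select a candidate by the exponential mechanism with budget $\varepsilon/n$.
> 4. If STOP is selected, return $\Lambda$. Otherwise, replace $\Lambda$ by the selected child and go to Step 2.

After $k$ moves, the determinant is $2^k/(2^rW)^d$. By Hadamard's inequality it is at most $X^d$. So the algorithm always stops within $n$ rounds.

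**Lemma 4.5.** Let $G$ be admissible. With probability at least $1-\beta$, there is a fractional clipping $\mu$ with budget $s^*$ such that the output $\Lambda$ satisfies, for all $a\in\mathbb R^d$,

$$\|a\cdot P\|_\mu\le(s^*+1)^r\|a\|_\Lambda,\qquad\|a\|_\Lambda\le4d\max\{\|a\cdot P\|_\mu,\ \|a\|_1/X\}.$$

*Proof.* By (3), deleting nothing certifies that the initial score is 0. Each round has at most $(4d+1)^d$ candidates. By Lemmas 3.3 and 4.3, with probability $1-\beta$ every selected loss is within $\gamma$ of the minimum in its round. Assume this event.

Each move raises the score by at most $3\gamma$, so the final score $s$ is at most $s^*$. When STOP is selected, every allowed child has score at least $s+\gamma>s$. Let $\mu$ certify the final score $s$. The first inequality follows from (5) and the triangle inequality.

For the second, write a nonzero $a$ as $\sum_kc_k\lambda_k$, and rescale so that $c_i=1=\|c\|_\infty$ for some $i$. Then $\|a\|_\Lambda\le d$. It suffices to rule out that both $\|a\cdot P\|_\mu\le1/4$ and $\|a\|_1\le X/4$.

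Suppose both hold. Round $c$ to a grid vector $g$ with $g_i=1$ and $\|g-c\|_1\le1/4$. The new row of the corresponding child is

$$\lambda'=2a+2\sum_k(g_k-c_k)\lambda_k.$$

It satisfies $\|\lambda'\|_1\le X/2+X/2$, so the child is allowed. For all $|A|,|S|\le r$,

$$|\mu[x^AC_S(\lambda'\cdot P)]|\le\tfrac12+\tfrac12(s+1)^{r-|S|}\le(s+1)^{r-|S|}.$$

Thus the child has score at most $s$, a contradiction. ∎

### 4.5 Combined Solution

Queries are answered from the sketch alone.

> **Algorithm 2: Answering $Q=(a\cdot P)/(b\cdot P)$**
>
> 1. If $\|b\|_\Lambda<\kappa^{-2}$, return 0.
> 2. Find a real $y^*$ minimizing $\|a-yb\|_\Lambda$.
> 3. Return a fraction with denominator at most $W^2$ that is nearest to $y^*$.

**Theorem 4.6 (Privacy and Time).** Algorithm 1, followed by any number of calls to Algorithm 2, is $\varepsilon$-node-DP on all graphs. On admissible graphs, Algorithm 1 takes time $N^{O(r)}\operatorname{polylog}W$. Each call to Algorithm 2 takes time $\operatorname{polylog}W$.

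*Proof.* The candidates in a round depend only on earlier outputs, and their losses have sensitivity at most 1. Composition over at most $n$ rounds gives $\varepsilon$-node-DP. Algorithm 2 is post-processing.

There are $O(\log W)$ rounds, each with $O(1)$ candidates. Matrix entries are bounded by $X$ and have common denominator $2^rWd^n$, so they have $O(\log W)$ bits. Lemma 4.3 then bounds the time of Algorithm 1. In Algorithm 2, Step 2 is a weighted median, and Step 3 uses continued fractions. ∎

**Theorem 4.7 (Utility).** Let $G$ be admissible. With probability at least $1-\beta$, Algorithm 2 answers all ratio queries $Q$ over $P$ simultaneously, each with error at most

$$17\,d\,\kappa^3\,\Delta_\rho Q(G)=O(\rho^{3r})\,\Delta_\rho Q(G).$$

*Proof.* Assume the event of Lemma 4.5, and let $\mathcal F$ be the family that Section 4.3 associates with $\mu$ and $s^*$. Since $(s^*+1)^r\le\kappa$, Lemmas 4.4 and 4.5 give, for all $z\in\mathbb R^d$,

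$$\|z\cdot P\|_{\mathcal F}\le\kappa^2\|z\|_\Lambda,\qquad\|z\|_\Lambda\le4d\big(\kappa\|z\cdot P\|_{\mathcal F}+\|z\|_1/X\big). \tag{10}$$

Fix a ratio query, and put $y_0=Q(G)$ and $\Delta=\Delta_\rho Q(G)$. On induced subgraphs of $G$, the values of $Q$ are fractions whose numerator and denominator have magnitude at most $W^2$. Distinct fractions with denominators at most $W^2$ differ by at least $W^{-4}$. So $\Delta=0$ or $\Delta\ge W^{-4}$.

*Case 1: $\|b\|_\Lambda<\kappa^{-2}$.* By (10), $\|b\cdot P\|_{\mathcal F}<1$. The integer $b\cdot P(G-K_\emptyset)$ is therefore zero, so $Q(G-K_\emptyset)=0$. The answer 0 has error $|y_0|\le\Delta$.

*Case 2: $\|b\|_\Lambda\ge\kappa^{-2}$.* For every $|T|\le\rho$,

$$|(a-y_0b)\cdot P(G-T)|\le\Delta\,|b\cdot P(G-T)|.$$

This also holds when the denominator vanishes, since both sides are then zero. Taking weighted maxima over $\mathcal F$ gives

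$$\|(a-y_0b)\cdot P\|_{\mathcal F}\le\Delta\|b\cdot P\|_{\mathcal F}\le\Delta\kappa^2\|b\|_\Lambda.$$

Also $\|a-y_0b\|_1\le2W^3$. By the triangle inequality, the minimality of $y^*$, and (10),

$$|y^*-y_0|\,\|b\|_\Lambda\le2\|a-y_0b\|_\Lambda\le8d\kappa^3\Delta\|b\|_\Lambda+16dW^3/X.$$

Dividing by $\|b\|_\Lambda$ and using (9), we get

$$|y^*-y_0|<8d\kappa^3\Delta+\tfrac12W^{-4}.$$

If $\Delta=0$, Step 3 returns $y_0$ exactly. Otherwise, Step 3 at most doubles the error, because $y_0$ is one of the eligible fractions. The final error is then at most $16d\kappa^3\Delta+W^{-4}\le17d\kappa^3\Delta$. ∎

### 4.6 A Sharper Mechanism for One Signed Sum

Let $f$ be an integer-valued query of order $r$. For $\tau>0$ and real $y$, define

$$\sigma(\tau,y)=\sigma_0\big(G,(f-y)/\tau\big),\qquad\bar\sigma(\tau)=\min_y\sigma(\tau,y).$$

Both have sensitivity at most 1. The parameter $y$ appears only in the constraint of (5) with $S=\emptyset$, so $\bar\sigma(\tau)$ is computed by dropping that constraint.

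> **Algorithm 3: Signed Sum**
>
> 1. Run the sparse vector technique on $\bar\sigma(2),\bar\sigma(4),\bar\sigma(8),\dots$, with budget $\varepsilon/2$ and threshold $\theta=(12/\varepsilon)\ln(8/\beta)$. Let $\tau$ be the selected power of two.
> 2. Return a real $y$ with density proportional to $e^{-\varepsilon\sigma(\tau,y)/4}$.

**Theorem 4.8.** Algorithm 3 is $\varepsilon$-node-DP and runs in expected polynomial time. For any $G$, let $\Delta=\max\{1,\Delta_rf(G)\}$. With probability at least $1-\beta$, its error is

$$O\!\left(\Big(\frac1\varepsilon\log\frac{\log_2(2\Delta)}{\beta}\Big)^r\Delta\right).$$

*Proof.* **Level sets.** Fix $\tau$. Let $s_0=\bar\sigma(\tau)$ and $Y_s=\{y:\sigma(\tau,y)\le s\}$. The set $Y_s$ is empty for $s<s_0$. For $s\ge s_0$, consider the fractional clippings with budget $s$ that satisfy $|\mu[C_Sf]|\le\tau(s+1)^{r-|S|}$ for $1\le|S|\le r$. Their values $\mu[C_\emptyset f]$ form an interval. The set $Y_s$ is this interval, extended by $\tau(s+1)^r$ on each side.

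For two such clippings $\mu$ and $\mu'$, consider

$$z=\sum_Aw_A\,\mu[x^A]\,\mu'[x^A]=\sum_{|B|\le r}(-1)^{|B|}\mu[C_Bf]\,\mu'[t^B].$$

By (4),

$$|z-\mu[C_\emptyset f]|\le\sum_{j=1}^r\tau(s+1)^{r-j}\frac{s^j}{j!}\le2\tau(s+1)^r.$$

The definition of $z$ is symmetric, so the same bound holds for $\mu'$. Hence the length of $Y_s$ satisfies

$$2\tau(s+1)^r\le|Y_s|\le6\tau(s+1)^r. \tag{11}$$

**Privacy.** By (11), the density in Step 2 is integrable. Each step is $\varepsilon/2$-DP by Lemmas 3.3 and 3.4.

**Accuracy of Step 1.** By (3), $|C_Sf(\emptyset)|\le2^r\Delta$ for nonempty $S$. Let $i^*$ be least with $2^{i^*}\ge2^r\Delta$. Then $\bar\sigma(2^i)=0$ for all $i\ge i^*$. With probability at least $1-\beta/2$, the noise satisfies

$$|\xi|\le\frac4\varepsilon\ln\frac8\beta,\qquad|\nu_{i^*}|\le\frac8\varepsilon\ln\frac8\beta,\qquad\max_{i\le i^*}|\nu_i|\le\frac8\varepsilon\ln\frac{4i^*}\beta.$$

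On this event the search stops by $i^*$. So $\tau\le2^{r+1}\Delta$ and $s_0=O(\varepsilon^{-1}\log(i^*/\beta))$.

**Accuracy of Step 2.** Put $\alpha=\varepsilon/4$. We have $e^{-\alpha\sigma(\tau,y)}=(1-e^{-\alpha})\sum_se^{-\alpha s}\mathbf 1[y\in Y_s]$. So Step 2 is equivalent to drawing $s\ge s_0$ with probability proportional to $e^{-\alpha s}|Y_s|$, and then drawing $y$ uniformly from $Y_s$.

Let $k=s_0+\lceil1/\alpha\rceil$. By (11), the total weight is at least $2\tau k^re^{-\alpha k}/(1-e^{-\alpha})$. The weight of $s=k+j$ is at most $6\tau k^r(2+\alpha j)^re^{-\alpha(k+j)}$. Thus

$$\Pr[s\ge k+j_0]\le3(1-e^{-\alpha})\sum_{j\ge j_0}(2+\alpha j)^re^{-\alpha j}=O(e^{-\alpha j_0/2}).$$

With probability at least $1-\beta/2$, therefore, $s\le s_0+O(\varepsilon^{-1}\log(1/\beta))$.

Since $y\in Y_s$, some $\mu$ with budget $s$ has $|y-\mu[C_\emptyset f]|\le\tau(s+1)^r$. Identity (2) with $S=T=\emptyset$, together with (4), gives $|\mu[C_\emptyset f]-f(G)|\le2^r\Delta(s+1)^r$. Adding these two bounds gives the claimed error.

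**Time.** Given $\xi$, each index $i\ge i^*$ stops Step 1 with probability at least $\frac12e^{-\varepsilon|\xi|/8}$. Since $\xi\sim\mathrm{Lap}(4/\varepsilon)$, the expected number of indices examined is $i^*+O(1)$. For Step 2, propose $s\ge s_0$ with weight $e^{-\alpha s}(s+1)^r$ and compute $Y_s$ with two LPs. Accept with probability $|Y_s|/(6\tau(s+1)^r)$, which is at least $1/3$. ∎

### 4.7 Lower Bounds

The following bounds use packing arguments. For $r=1$, the $\log\log$ phenomenon is known [26].

**Theorem 4.9.** Consider $\varepsilon$-node-DP mechanisms that meet their error bound with probability at least $2/3$. Let $f$ be the total weight of a hypergraph whose hyperedges have at most $r$ nodes and integer weights.

1. If the error for $f$ is at most $c\max\{1,\Delta_rf(G)\}$ whenever $\Delta_rf(G)\le W$, and $W$ is large enough in terms of $r$, then $c=\Omega((\log\log W/\varepsilon)^r)$.
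2. No finite $c$ permits error $c\max\{1,\Delta_{r-1}f(G)\}$ on all inputs.
3. Let $Q$ be the average of an integer node attribute, over the workload (sum, count). Suppose the error is at most $c\,\Delta_\rho Q(G)$ on all admissible inputs, for some finite $c$. Then $\rho=\Omega(\log W/\varepsilon)$, provided that $W$ is large enough in terms of $\varepsilon$.

*Proof.* Suppose that $\ell$ inputs on $k$ nodes have disjoint success sets. Each input is $k$ deletions from the empty graph, so group privacy gives

$$\tfrac23\,\ell\,e^{-\varepsilon k}\le1. \tag{12}$$

For $k\ge r$ and $m\ge1$, let $H_m$ have $k$ nodes. Give each $j$-subset, $1\le j\le r$, the weight $(-1)^{j+1}m\binom{k-j}{r-j}$. Its polynomial is $m\sum_{|R|=r}(1-t^R)$, so

$$f(H_m-T)=m\left(\binom kr-\binom{|T|}r\right).$$

In particular, $\Delta_rf(H_m)=m$ and $\Delta_{r-1}f(H_m)=0$.

For part 1, take $m=1,4,\dots,4^{\ell-1}$ with $\ell=\lfloor\log_4W\rfloor+1$, and let $k=\lfloor\varepsilon^{-1}\ln(\ell/2)\rfloor$. If $c\le\frac12\binom kr$, the success intervals are disjoint, which contradicts (12). So $c>\frac12(k/r)^r$.

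For part 2, take $k=r$ and arbitrarily many values of $m$ spaced more than $2c$ apart. This again contradicts (12).

For part 3, we may assume $\rho+1\le\sqrt W$. For each $y\in\{1,\dots,\lfloor\sqrt W\rfloor\}$, take $\rho+1$ isolated nodes with attribute $y$. This input is admissible and has $\Delta_\rho Q=0$, so the mechanism must output $y$ exactly. Now (12) gives $\rho+1\ge\varepsilon^{-1}\ln(\frac23\lfloor\sqrt W\rfloor)$. ∎

## 5 Application

In this section, $\varepsilon<\ln2$ and $\beta$ are constants, and $\widehat N$ is a public bound on the number of nodes.

**Rational functions of subgraph counts.** The *$r$-census* lists the number of induced copies of every unlabeled graph on at most $r$ nodes, including the graph with no nodes. Its dimension is constant. Every graph on at most $\widehat N$ nodes is admissible once $W\ge\widehat N^r$.

**Corollary 5.1.** Let $Q$ be a fixed quotient of integer polynomials in subgraph counts, with value 0 where its denominator vanishes. There is a polynomial-time $\varepsilon$-node-DP mechanism for $Q$ that is $(\operatorname{polylog}\widehat N,\operatorname{polylog}\widehat N)$-down-neighborhood optimal on graphs with at most $\widehat N$ nodes.

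*Proof.* Write $Q=p/q=pq/q^2$. For some constant $r$, both $pq$ and $q^2$ have order $r$, with integer-valued and isomorphism-invariant terms. They are therefore fixed integer combinations of the $r$-census. Apply Theorems 4.6 and 4.7 with $W=O(\widehat N^r)$, followed by Lemma 3.5. ∎

The global clustering coefficient is a ratio of order 3, degree variance is a ratio of order 4, and degree assortativity is a ratio of order 6. One sketch of the 6-census serves all three.

For the example in the introduction, delete $k\le\rho\le N/2$ nodes from a $D$-regular graph. Each remaining degree falls by at most $k$, and the total fall is at most $kD$. The variance becomes at most $k^2D/(N-k)$. Our error is thus $(D/N)\operatorname{polylog}\widehat N$.

**Attributed graphs and joins.** For a single ratio of integer-valued sums of fixed order, take the numerator and denominator as the workload. This covers the modularity of a partition given by node attributes, and the average of an integer expression over a self-join. Each result row may belong to several users.

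**Subgraph densities of random graphs.** Fix a graphon $\omega$. Draw independent uniform variables $\xi_v$ and $\eta_{uv}$, and join $u$ to $v$ when $\eta_{uv}\le\omega(\xi_u,\xi_v)$. Let $h$ be a fixed, integer-valued, isomorphism-invariant function of $r$-node graphs, with positive variance under this model. Let $U_h(G)$ be the average of $h(G[R])$ over all $r$-subsets $R$. It is a ratio query over the $r$-census.

**Corollary 5.2.** Suppose $N^r\le W\le N^{O(1)}$. With probability $1-\beta-o(1)$, the census sketch answers $U_h$ with error $\tilde O(N^{-1/2})\sqrt{\operatorname{Var}U_h}$. The construction of the sketch uses neither $h$ nor $\omega$.

*Proof.* We use the Hoeffding decomposition by node sets [24]. Let $\mathcal A_B$ be the σ-field generated by the variables inside $B$, and let $\theta=\mathbb E h$. For $|A|\le r$ and any $r$-set $R\supseteq A$, put

$$g_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\,\mathbb E[h(G[R])-\theta\mid\mathcal A_B].$$

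The variable $g_A$ is bounded, is $\mathcal A_A$-measurable, and does not depend on $R$. It satisfies $\mathbb E[g_A\mid\mathcal A_{V\setminus\{v\}}]=0$ for $v\in A$, so distinct $g_A$ are orthogonal. Let $m\ge1$ be the least size of a set with $g_A\ne0$. Since $h(G[R])-\theta=\sum_{A\subseteq R}g_A$, we have

$$U_h(G-T)-\theta=\sum_{j=m}^r\binom rj\binom{N-|T|}j^{-1}\sum_{|A|=j,\ A\cap T=\emptyset}g_A. \tag{13}$$

Taking $T=\emptyset$ gives $\operatorname{Var}U_h=\Theta(N^{-m})$.

Martingale differences $D_k$ satisfy $\|\sum_kD_k\|_p^2\le(p-1)\sum_k\|D_k\|_p^2$ for $p\ge2$ [23]. For disjoint sets $S,V'$ and $|S|+i\le r$, this implies

$$\Big\|\sum_{B\subseteq V',\ |B|=i}g_{S\cup B}\Big\|_p=O\big((pN)^{i/2}\big).$$

Indeed, group the terms by the largest node of $B$. The groups are martingale differences, and each is a sum of the same form with $i-1$ in place of $i$. The bound follows by induction on $i$.

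Let $Y_j^S=\sum_{A\supseteq S,\,|A|=j}g_A$, and take $p$ to be a large multiple of $\log N$. By Markov's inequality and a union bound, with probability $1-o(1)$ we have $|Y_j^S|=\tilde O(N^{(j-|S|)/2})$ for all $|S|\le j\le r$.

The inner sum in (13) equals $\sum_{S\subseteq T,\,|S|\le j}(-1)^{|S|}Y_j^S$. For $|T|\le\rho=\operatorname{polylog}N$, it differs from $Y_j^\emptyset$ by $\tilde O(N^{(j-1)/2})$. Its coefficient is $\Theta(N^{-j})$ and changes by a relative amount $O(\rho/N)$. Hence $\Delta_\rho U_h(G)=\tilde O(N^{-(m+1)/2})$, and Theorem 4.7 completes the proof. ∎

For the edge density of $G(N,1/2)$, this recovers the $\tilde O(N^{-3/2})$ rate of [13]. For the signed triangle density, where $h$ is the product of three $\pm1$ edge indicators, we have $m=3$. The standard deviation is $\Theta(N^{-3/2})$ and our error is $\tilde O(N^{-2})$. Adding independent noise to each census count, at the scale of its own downward difference, would give error of order $1/N$.

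**Limitations of the framework.** The results are theoretical, and we report no experiments. The LPs have about $N^{2r}$ variables, the search is exponential in $d$, and the polylogarithmic factor has an exponent linear in $r$. For one nonnegative count, the mechanisms of [5] remain better. Statistics that are not ratios of fixed order, such as maximum degree and distances, are not covered.

## 6 Future Work

The radius for ratio queries lies between $\Omega(\log W)$ and $O(\log^2W\log\log W)$ for constant $\varepsilon$ and $\beta$, and it would be useful to close this gap. We also do not know whether the factor $O(\rho^{3r})$ can be made constant in polynomial time while the radius stays polylogarithmic. Finally, a search that is polynomial in $d$, together with smaller LPs, would bring the framework closer to practical workloads.
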